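# Exact-Solution Volume and Order Sensitivity in Sinusoidal Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

The normalized exact-solution volume (NESV) of Zhu and Chiang (2026) is the probability that random bounded weights solve a task on all inputs of length $n$. Of their four tasks, the sinusoidal model has nonzero NESV only on MAJORITY, which ignores position. We ask which position-dependent tasks a sinusoidal encoding can solve with inverse-polynomial NESV, and find that there are essentially none. Every task either has NESV at most $\exp(-n^{\Omega(1)})$ or, outside an explicit set of inputs of density at most $\exp(-n^{3/4})$, depends only on the number of 1's. This gap holds for unmasked transformers of any fixed depth with analytic activations, residual connections and layer normalization, under the standard sinusoidal or rotary frequencies. For the original model of width $h\ge3$, we obtain a classification: up to the exceptional inputs, the tasks of polynomial NESV are the counting tasks with at most $h+1$ label changes. The proof rests on a theorem about rounding fractional strings to binary ones. Finally, we show that the gap disappears if the frequency is moved from $1$ to $\pi/3$, or if one ReLU layer is placed before attention.

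## 1 Introduction

Zhu and Chiang (2026) propose to judge a task–model pair by how fast its set of exact solutions shrinks with the input length. Every nonzero rate they obtain is polynomial, up to logarithmic factors. Their analysis starts from a task and computes its volume. We start from a model and ask which tasks have large volume.

The question is especially natural for their sinusoidal model $\mathcal A_{\sin}$, which encodes position $j$ as $(\sin j,\cos j)$. They report volume zero for FIRST, INDEX and PARITY. For MAJORITY, the encoding lowers the volume from $\Theta(1/(n\log n))$ to $\Theta(1/(n^3\log n))$. So the encoding helps in none of the four cases. Yet the model does express tasks that depend on position, such as thresholding a Fourier coefficient of the input. One might expect some such task, suited to the encoding, to have polynomial volume. Failing that, one might expect more layers to supply one.

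We show that both expectations fail. Suppose that a task gives different labels to two strings that have the same number of 1's and that do not resonate with the encoding. The strings $1^{n/2}0^{n/2}$ and $0^{n/2}1^{n/2}$ are an example. Then, however the other strings are labeled, the volume is stretched-exponentially small. The power of $n$ in this bound depends only on the frequencies.

The reason is that, with the number of 1's held fixed, the logits of binary strings fill an interval almost without gaps. A decision threshold inside that interval must be placed with polynomially many bits of precision. The argument uses the aperiodicity of the encoding and the smoothness of the layers before the last attention. We show that removing either one admits position-dependent tasks of polynomial volume. Table 1 lists the bounds.

**Table 1.** NESV bounds for large $n$. The constant $\nu>0$ depends only on the frequencies.

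| Task | Model | NESV |
|---|---|---|
| Any order-sensitive task | Any smooth model with Diophantine frequencies | $\le\exp(-n^{\nu/2})$ |
| Counting, at most $h+1$ changes | $\mathcal A_{\sin}(h)$, $h\ge3$ | $\ge n^{-C}$ |
| $\mathrm{TONE}_1$ | $\mathcal A_{\sin}(h)$ | positive, $\le\exp(-n^{\nu/2})$ |
| $\mathrm{TONE}_{\pi/3}$ | $\mathcal A_{\sin}(h)$ at frequency $\pi/3$ | $\ge n^{-C}$ |
| FIRST | $\mathcal A_{\sin}(h)$ with a GELU layer before attention | $\le\exp(-n^{\nu/2})$ |
| FIRST | $\mathcal A_{\sin}(h)$ with a ReLU layer before attention | $\ge n^{-C}$ |

## 2 Setup

### 2.1 Tasks and exact-solution volume

A task at length $n$ is a function $f:\{0,1\}^n\to\{0,1\}$. Write $|w|=\sum_jw_j$. A *counting task* has the form $f(w)=F(|w|)$, and its *changes* are the $m$ with $F(m)\ne F(m+1)$. We also use
$$\mathrm{FIRST}(w)=w_1,\qquad \mathrm{TONE}_\omega(w)=\mathbf 1\Big\{\sum_{j=1}^n w_j\cos j\omega>\tfrac14\Big\}.$$

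A model outputs two logits, whose difference we denote by $Y(w)=y_1-y_0$. A parameter vector is an *exact solution* if $Y>0$ on $f^{-1}(1)$ and $Y<0$ on $f^{-1}(0)$. Its *margin* is $\min_w|Y(w)|$.

**Definition 1** (NESV; Zhu and Chiang, 2026). For a model $\mathcal A$ with $D$ parameters, $V_B^{f,\mathcal A}(n)$ is the fraction of $[-B,B]^D$ that consists of exact solutions.

The NESV is *polynomial* if it is at least $n^{-C}$ for all large $n$. The model and $B$ stay fixed, and all parameters lie in the cube. Constants $C$ may depend on the model and on $B$. We write $e(x)=e^{2\pi ix}$, and $\|x\|$ is the distance from $x$ to the nearest integer.

### 2.2 Transformer Models

Fix frequencies $\omega\in\mathbb R^d$. The $j$-th data token is $x_j=(e_{w_j},\sin j\omega,\cos j\omega)$, where $e_0,e_1$ are one-hot vectors and the sine and cosine act coordinatewise. The output is read at an index token $x_*$, which may be any input-independent vector whose norm is bounded in $n$. A layer with $H$ heads computes
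$$A_i^r=\frac{\sum_j\exp\big(\beta\, s_r(x_i,x_j)\big)\,v_r(x_j)}{\sum_j\exp\big(\beta\, s_r(x_i,x_j)\big)},\qquad x_i'=\Phi(x_i,A_i^1,\dots,A_i^H).\tag{1}$$
The sums run over all data tokens and, optionally, the index token. The attention scale satisfies $1\le\beta\le n^{o(1)}$, which covers $\beta=\log n$. After $L$ layers, the logits are $y=\Psi(x_*)+b_2$. The trainable bias $b_2\in\mathbb R^2$ is used nowhere else.

In a **smooth model**, the maps $s_r,v_r,\Phi$ of every layer are everywhere real-analytic and $\Psi$ is locally Lipschitz, in each case jointly in the arguments and the parameters. This permits:

- learned token embeddings and residual connections;
- layer normalization with a positive stabilizer;
- GELU, SiLU or SwiGLU blocks, and any ReLU network after the last attention;
- rotary encodings (Su et al., 2024), since $\Phi$ can pass the sines and cosines on to later scores.

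The **sinusoidal model** $\mathcal A_{\sin}(h)$ of Zhu and Chiang is smooth. It has $d=L=H=1$, $\omega=1$, $\beta=\log n$ and $x_*=0$. Its query, key and value maps are affine maps into $\mathbb R^2$, it attends only to data tokens, and $y=W_2\operatorname{ReLU}(W_1A+b_1)+b_2$ with $h$ hidden units.

**Definition 2.** The vector $\omega$ is *Diophantine* if there are $\gamma>0$ and $\tau\ge1$ such that every $k\in\mathbb Z^d$ satisfies
$$k\cdot\omega=0\qquad\text{or}\qquad\|k\cdot\omega/2\pi\|\ge\gamma|k|_\infty^{-\tau}.$$
In that case we set $\nu=1/(500d\tau)$.

Almost every $\omega$ is Diophantine, and so is every vector of real algebraic numbers. The latter include $\omega=1$ and the frequencies $10000^{-2i/d_{\rm model}}$ of Vaswani et al. (2017).

**Definition 3.** A string $w$ with density $p=|w|/n$ is *quasirandom* if $n^{-\nu}\le p\le1-n^{-\nu}$ and
$$\Big|\sum_{j=1}^n(w_j-p)e^{ijk\cdot\omega}\Big|\le n^{9/10}\qquad\text{for all }k\in\mathbb Z^d\text{ with }|k|_\infty\le n^\nu.$$
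A task is *order-sensitive* if it gives different labels to two quasirandom strings with the same number of 1's.

For large $n$, all but an $\exp(-n^{3/4})$ fraction of strings are quasirandom. So are $1^m0^{n-m}$ and $0^{n-m}1^m$ for $m=\lfloor n/2\rfloor$. Hence FIRST, INDEX at index one, and Dyck-1 at even lengths are order-sensitive. Appendix A.1 verifies these facts and the examples of Diophantine frequencies.

## 3 NESV bounds and order sensitivity

### 3.1 Main result

**Theorem 1** (Volume gap). *Fix $B>0$ and a smooth model $\mathcal A$ with Diophantine frequencies. There is $n_0$ such that, for all $n\ge n_0$ and every order-sensitive $f:\{0,1\}^n\to\{0,1\}$,*
$$V_B^{f,\mathcal A}(n)\le\exp(-n^{\nu/2}).$$
*The margin of every exact solution of $f$ obeys the same bound.*

In particular, any task of larger volume agrees with a counting task on all but an $\exp(-n^{3/4})$ fraction of inputs.

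*Proof sketch.* We extend the model to fractional strings $t\in[0,1]^n$. Its logit depends, up to a stretched-exponential error, only on a small power of $n$ many Fourier coefficients of $t$. Each of the two differently labeled quasirandom strings shares these coefficients with a fractional string well inside the cube. Unless the margin is already tiny, the logit vanishes somewhere on the segment between the two fractional strings.

We round that point to a binary string while preserving its coefficients to stretched-exponential accuracy. The rounded string has an almost vanishing logit. Thus every exact solution has a tiny margin, which confines the output bias to a tiny interval. The full proof is in Appendix A. ∎

### 3.2 Classification for the sinusoidal model

**Theorem 2** (Tasks of polynomial NESV). *Fix $B>0$ and $h\ge3$. There is $C$ such that the following hold for all large $n$.*

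1. *If $V_B^{f,\mathcal A_{\sin}(h)}(n)>\exp(-n^{\nu/2})$, then $f$ agrees on all quasirandom strings with a counting task that has at most $h+1$ changes.*
2. *Every counting task $f$ with at most $h+1$ changes has $V_B^{f,\mathcal A_{\sin}(h)}(n)\ge n^{-C}$.*

*Proof sketch.* The label shared by the quasirandom strings of density $p$ can be read from the constant fractional string $(p,\dots,p)$. As $p$ grows, its attention output moves along a line, on which the classifier has at most $h+1$ affine pieces. Conversely, uniform attention realizes any $h+1$ changes with margin $\Omega(1/n)$. See Appendix A.4. ∎

The construction for part 2 never uses the positional coordinates. Therefore, on quasirandom strings, the sinusoidal model and the position-free model have the same tasks of polynomial NESV.

## 4 The source of the gap

We now state the two ingredients of Theorem 1. Each suggests a modification of the model that escapes the bound.

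### 4.1 Fractional inputs

For $t\in[0,1]^n$, place two tokens at position $j$, a 1 of weight $t_j$ and a 0 of weight $1-t_j$, and include these weights in both sums in (1). This defines a continuous function $Y(t)$ that extends $Y(w)$. Put $\hat t(k)=\sum_jt_je^{ijk\cdot\omega}$.

**Lemma 3** (Dependence on low frequencies). *For a smooth model of depth $L$, there is $C$ with the following property, uniformly over the parameter cube. If $t,t'\in[0,1]^n$ and $|\hat t(k)-\hat t'(k)|\le\varepsilon$ whenever $|k|_\infty\le Q$, then*
$$|Y(t)-Y(t')|\le e^{C\beta}\big(\varepsilon+ne^{-Q/(C\beta^L)}\big).$$

Call a set $\Lambda=-\Lambda\subset\mathbb R$ *$(K,\tau)$-separated* if $0\in\Lambda$, $|\Lambda|\le K$, and
$$\|q(\lambda-\lambda')\|\ge(qK)^{-\tau}\qquad\text{for all distinct }\lambda,\lambda'\in\Lambda\text{ and integers }q\ge1.$$

**Theorem 4** (Rounding). *Let $\tau\ge1$ and $a=\lceil7\tau\rceil+20$, and let $K$ be an integer that is sufficiently large in terms of $\tau$. Suppose that $\Lambda$ is $(K,\tau)$-separated and $K^{4a}\le n\le e^K$. For every $t\in[1/K,1-1/K]^n$ with integer sum, there is $w\in\{0,1\}^n$ with the same sum such that*
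$$\Big|\sum_{j=1}^n(w_j-t_j)e(\lambda j)\Big|\le e^{-K}\qquad\text{for all }\lambda\in\Lambda.$$

*Proof sketch.* Round the coordinates independently and compute the probability of success by Fourier inversion. The only possible obstruction is a trigonometric sum $g(j)=\sum_\lambda c_\lambda e(\lambda j)$, perhaps with exponentially large coefficients, that stays near the integers without staying near a single integer.

If $g$ stays near the integers on a long window, those integers satisfy a linear recurrence. They cannot grow much on the window, which forces the characteristic roots to be roots of unity. But the nonzero frequencies in $\Lambda$ are far from rationals of small denominator, so $g$ is almost constant. Appendix B gives the details. ∎

### 4.2 Two Modified Models

Theorem 4 needs aperiodic frequencies. To remove this property, let $\mathcal A_{\sin}^\omega(h)$ be the sinusoidal model at frequency $\omega$.

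Lemma 3 needs analytic layers. To remove that property, let $\mathcal A_\phi(h)$ be $\mathcal A_{\sin}(h)$ with a trainable width-four layer $x\mapsto\phi(W_0x+b_0)$ applied to each token before attention.

**Theorem 5** (Frequency and activation). *Fix $B>0$ and $h\ge1$.*

1. *If $\omega/2\pi$ is rational, then $\mathrm{TONE}_\omega$ has polynomial NESV under $\mathcal A^\omega_{\sin}(h)$. At $\omega=1$, its NESV is positive and at most $\exp(-n^{\nu/2})$ for all large $n$.*
2. *FIRST has polynomial NESV under $\mathcal A_{\mathrm{ReLU}}(h)$. For every real-analytic $\phi$, its NESV under $\mathcal A_\phi(h)$ is at most $\exp(-n^{\nu/2})$ for all large $n$.*

*Proof sketch.* For periodic frequencies, the sum in TONE is half an algebraic integer of bounded degree, which keeps it inverse-polynomially far from the threshold. A ReLU unit can vanish exactly outside a short arc of angles, and so isolate one position. The upper bounds follow from Theorem 1. See Appendix C. ∎

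## 5 Related Work

The closest work is that of Zhu and Chiang (2026). We take from them the NESV, the sinusoidal model, and the method of bounding a volume by the length of an output-bias interval. Their bounds concern four tasks in one-layer models, and they leave depth, residual connections and normalization open. Hahn (2020), Hahn and Rofin (2024), and Kövér et al. (2026) treat deep models by bounding the effect of a bit flip. Those estimates are polynomial in $n$ and apply to MAJORITY as well, so they do not yield the gap in Theorem 1. Our fractional inputs are an instance of viewing attention as a map on measures (Vuckovic et al., 2020).

The arithmetic of the frequencies also appears in work on expressivity. Chiang et al. (2023) relate periodic sinusoids to modular predicates. Jerad et al. (2026) characterize periodic rotary encodings, and a later preprint (*Rotary Transformers Recognize No New Regular Languages*) addresses aperiodic ones. The last two works concern fixed-precision causal models. We allow real arithmetic and different weights at each length.

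Theorem 4 has several antecedents. Güntürk (2003) obtains exponentially accurate one-bit quantization of bandlimited signals. For Diophantine angles, Cook and Nguyen (2021) prove local limit theorems at polynomially small scales and at a fixed number of angles. Drogin and Hernández (2026) prove density of integer-polynomial values at one Diophantine angle down to scale $\exp(-c\log^2n)$. We need binary coefficients, a prescribed sum, $n^{\Omega(1)}$ angles, and scale $\exp(-n^{\Omega(1)})$.

Proving existence through a local limit estimate follows Kuperberg et al. (2017). The recurrence in Lemma 9 goes back to Pisot (1938). Combining it with lower bounds on the size of algebraic integers is an idea of Konyagin (1992), developed by Breuillard and Varjú (2019).

## 6 Discussion and Limitations

**Precision and length generalization.** Suppose that a model covered by Theorem 1 remains exact on an order-sensitive task when its output bias is shifted by $\pm2^{-b}$. The margin bound then gives $n\le\max\{n_0,b^{2/\nu}\}$. For MAJORITY, the same tolerance permits lengths $2^{\Omega(b)}$. This comparison uses no prior, so it applies to any trained weights in the cube.

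**Exceptional strings.** Some exceptions are necessary. The task that accepts only the string $w_j=\mathbf 1\{\cos j>0\}$ has polynomial NESV under $\mathcal A_{\sin}(h)$ (Appendix C). We have not determined the smallest possible exceptional set.

**Rates.** Our $\nu$ is small and $n_0$ is large, so the results are asymptotic and make no prediction at practical lengths. Some order-sensitive tasks have NESV at least $e^{-Cn}$ (Appendix C). The best power of $n$ in Theorem 1 therefore lies between $\nu/2$ and $1$.

**Masking.** Theorem 1 does not cover causal masks before the last layer, or layer normalization with a zero stabilizer.

## 7 Conclusion

In smooth transformers, the standard sinusoidal and rotary frequencies can make order-sensitive tasks expressible, but only on a stretched-exponentially small set of parameters. At polynomial volume, such a model sees only the number of 1's in a quasirandom input. Periodic frequencies and ReLU layers before attention each remove this restriction.

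## AI Use Statement

This paper, including its proofs, was produced by an AI system. It reports no experiments.

## A Proofs of the NESV Bounds

### A.1 Frequencies and quasirandom strings

Almost every $\omega$ is Diophantine with $\tau=d+1$, by the Borel–Cantelli lemma.

For algebraic frequencies we use a theorem of Mahler (1932). For each $g$ there is $C_g$ such that $|P(\pi)|\ge Z^{-C_g}$ for every nonzero $P\in\mathbb Z[X]$ of degree at most $g$ whose coefficients are bounded by $Z\ge2$.

Let the $\omega_i$ lie in a number field of degree $g$, and choose a positive integer $b$ such that every $b\omega_i$ is an algebraic integer. Suppose that $x=k\cdot\omega\ne0$, and let $m$ be an integer nearest to $x/2\pi$. The product over field embeddings
$$P(X)=\prod_\sigma b\big(\sigma(x)-2mX\big)$$
is a nonzero integer polynomial with coefficients $O(|k|_\infty^g)$. At $X=\pi$, each factor is $O(|k|_\infty)$. Hence $|x-2\pi m|=\Omega(|k|_\infty^{-C})$, as required.

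Next, each sum in Definition 3 has modulus at most
$$\Big|\sum_j(w_j-\tfrac12)\cos(jk\cdot\omega)\Big|+\Big|\sum_j(w_j-\tfrac12)\sin(jk\cdot\omega)\Big|+\Big|\sum_j(w_j-\tfrac12)\Big|.$$
For uniform $w$, Hoeffding's inequality shows that each term exceeds $n^{9/10}/3$ with probability at most $2\exp(-2n^{4/5}/9)$. The last term also controls $p$. A union bound over $k$ gives the fraction $\exp(-n^{3/4})$.

For $1^m0^{n-m}$ and its reversal, the sum in Definition 3 vanishes when $k\cdot\omega=0$. Otherwise, summing two geometric series bounds it by $1/\|k\cdot\omega/2\pi\|\le n^{\nu\tau}/\gamma\le\sqrt n$. So for $m=\lfloor n/2\rfloor$ these strings are quasirandom, and they remain so after a bounded number of swaps.

### A.2 Dependence on low frequencies

*Proof of Lemma 3.* A token type $u$ is either $*$ or a pair $(b,\theta)\in\{0,1\}\times(\mathbb R/2\pi\mathbb Z)^d$. The weighted sums in (1) are integrals against
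$$\mu_t=\sum_{j=1}^n\big(t_j\delta_{(1,j\omega)}+(1-t_j)\delta_{(0,j\omega)}\big),$$
with $\delta_*$ added if the index token is attended to. Any type can serve as the query. Starting from $x^0(b,\theta)=(e_b,\sin\theta,\cos\theta)$, equation (1) therefore defines a state $x_t^\ell(u)$ at each layer $\ell$ for every type $u$.

Attention outputs are convex combinations of values. By induction, all states lie in balls that do not depend on $n$, $t$ or the parameters. By compactness, $s_r,v_r,\Phi$ extend holomorphically, with bounded values and derivatives, to complex neighborhoods of fixed radius around the relevant balls.

*Step 1: the states are holomorphic in a strip.* We claim that $\theta\mapsto x_t^\ell(b,\theta)$ extends holomorphically to $|\operatorname{Im}\theta|_\infty<\sigma_\ell$ and is bounded there by a constant, where $\sigma_\ell\ge1/(C\beta^\ell)$. For $\ell=0$, take $\sigma_0=1$.

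Given the claim at layer $\ell$, put $\sigma_{\ell+1}=\kappa\sigma_\ell/\beta$ for a small constant $\kappa\le1/2$. In this narrower strip, Cauchy's estimate gives
$$x_t^\ell(b,\theta)=x_t^\ell(b,\operatorname{Re}\theta)+O(\kappa/\beta).$$
So moving the query from $\operatorname{Re}\theta$ to $\theta$ multiplies each exponential in (1) by $1+O(\kappa)$. The original exponentials are positive. Hence the denominator is also multiplied by $1+O(\kappa)$ and does not vanish, and each attention output moves by $O(\kappa)$. For small $\kappa$, the arguments of $\Phi$ stay in its complex neighborhood. This proves the claim.

*Step 2: changing the measure.* Put $\sigma=\sigma_L$. Fix a layer $\ell<L$, a head, and a real query type $u$. The integrands
$$\theta\mapsto\exp\big(\beta s_r(x_t^\ell(u),x_t^\ell(b,\theta))\big)\cdot\big(v_r(x_t^\ell(b,\theta)),\,1\big)$$
are holomorphic and bounded by $e^{C\beta}$ for $|\operatorname{Im}\theta|_\infty<\sigma$. Their $k$-th Fourier coefficients are thus at most $e^{C\beta-\sigma|k|_1}$. Their integrals against $\mu_t-\mu_{t'}$ are at most
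$$2e^{C\beta}\Big(\varepsilon\sum_ke^{-\sigma|k|_1}+n\sum_{|k|_\infty>Q}e^{-\sigma|k|_1}\Big)\le e^{C'\beta}\delta,\qquad\delta:=\varepsilon+ne^{-\sigma Q/2}.$$
Here we used $\sum_ke^{-\sigma|k|_1/2}=O(\sigma^{-d})\le e^{C\beta}$.

*Step 3: changing the states.* Let $\Delta_\ell=\sup_u|x_t^\ell(u)-x_{t'}^\ell(u)|_2$, over real types. Divide the numerator and denominator in (1) by $n$. Both are then at most $e^{C\beta}$ in norm, and the denominator is at least $e^{-C\beta}$. Replacing first $\mu_t$ by $\mu_{t'}$, and then $x_t^\ell$ by $x_{t'}^\ell$, changes each by at most $e^{C\beta}(\delta+\Delta_\ell)$. After enlarging $C$,
$$\Delta_{\ell+1}\le e^{C\beta}(\delta+\Delta_\ell),\qquad\Delta_0=0.$$
Since $L$ is fixed and $\Psi$ is Lipschitz on compact sets, the lemma follows. ∎

### A.3 The volume gap

Set
$$Q=\lfloor n^\nu\rfloor,\qquad K=\lceil n^{2d\nu}\rceil,\qquad\Lambda=\{k\cdot\omega/2\pi:|k|_\infty\le Q\}.$$
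For large $n$, we have $|\Lambda|\le(2Q+1)^d\le K$. Distinct $\lambda,\lambda'\in\Lambda$ satisfy
$$\|q(\lambda-\lambda')\|\ge\gamma(2qQ)^{-\tau}\ge(qK)^{-\tau}.$$
Also $4a\le112\tau$, so $2d\nu\cdot4a<1$ and $K^{4a}\le n\le e^K$. Thus Theorem 4 applies.

Since $\beta\le n^{o(1)}$, the bound of Lemma 3 with $\varepsilon=e^{-K}$ is eventually at most
$$\eta:=\exp(-n^{3\nu/4}).$$
For an integer $m$, let $\mathcal T_m=\{t\in[1/K,1-1/K]^n:\sum_jt_j=m\}$.

**Lemma 6** (One label per count). *For large $n$, if $|Y(w)|>2\eta$ for all binary $w$, then $Y$ has a single nonzero sign on the union of $\mathcal T_m$ and the quasirandom strings with $m$ ones.*

*Proof.* By Theorem 4 and Lemma 3, each $t\in\mathcal T_m$ has a binary string $w$ with $|Y(t)-Y(w)|\le\eta$. So $|Y|>\eta$ on $\mathcal T_m$. This set is convex and $Y$ is continuous, so the sign is constant there.

Now let $w$ be quasirandom with $p=m/n$. Let $g(j)=\sum_{\lambda\in\Lambda}c_\lambda e(\lambda j)$ be the orthogonal projection of $(w_j-p)_j$ onto the span of the vectors $(e(\lambda j))_j$. It is real because $\Lambda=-\Lambda$.

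By Lemma 8 below with $N=1$, the Gram matrix of these vectors has least eigenvalue at least $n/2$. Quasirandomness gives $|c|_2\le2\sqrt K\,n^{-1/10}$, so
$$|g(j)|\le2Kn^{-1/10}\le1/K.$$
Since $2/K\le n^{-\nu}$, the string $t_j=p+g(j)$ lies in $[1/K,1-1/K]^n$. By orthogonality, $\hat t(k)=\hat w(k)$ for $|k|_\infty\le Q$, and in particular $t\in\mathcal T_m$. Lemma 3 gives $|Y(w)-Y(t)|\le\eta$, so the two signs agree. ∎

*Proof of Theorem 1.* By Lemma 6, an exact solution of an order-sensitive task has margin at most $2\eta$.

Fix every parameter except $b_{2,1}$, which shifts all the values $Y(w)$ equally. The values of $b_{2,1}\in[-B,B]$ that give exact solutions form an interval. If its length exceeded $4\eta$, its midpoint would give margin greater than $2\eta$. By Fubini's theorem, the NESV is at most $2\eta/B$. Both $2\eta$ and $2\eta/B$ are eventually below $\exp(-n^{\nu/2})$. ∎

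### A.4 The classification

**Lemma 7** (From margin to volume). *In $\mathcal A^\omega_{\sin}(h)$ or $\mathcal A_{\mathrm{ReLU}}(h)$, an exact solution of margin at least $\zeta\in(0,1]$ implies that the NESV is at least $(\zeta/(C\log n))^D$.*

*Proof.* Scores and values are bounded and Lipschitz in the parameters. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. Hence $Y(w)$ is $O(\log n)$-Lipschitz in the parameters, uniformly in $w$. All points of the cube within $\ell_\infty$-distance $\zeta/(C\log n)$ of the given solution are therefore exact. ∎

*Proof of Theorem 2, part 1.* The NESV exceeds $2\eta/B$, so the interval argument above provides an exact solution of margin greater than $2\eta$. For $p=m/n\in[n^{-\nu},1-n^{-\nu}]$, the constant string $p\mathbf 1$ belongs to $\mathcal T_m$. By Lemma 6, $Y(p\mathbf 1)$ is nonzero, and its sign gives the label of every quasirandom string with $m$ ones.

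Keys and values are affine. So symbol $b$ at position $j$ has exponentiated score $P_j\Gamma^b$ and value $v_b+u_j$, for some $P_j,\Gamma>0$ and $v_b,u_j\in\mathbb R^2$. The attention output at $p\mathbf 1$ is
$$v_0+\rho\,(v_1-v_0)+\frac{\sum_jP_ju_j}{\sum_jP_j},\qquad\rho=\frac{p\Gamma}{1-p+p\Gamma}.$$
Here $\rho$ increases with $p$. As a function of $\rho$, the logit difference is continuous with at most $h+1$ affine pieces. Successive sign changes require successive pieces with slopes of opposite signs, so there are at most $h+1$ of them. Extend the labels constantly to the smaller and larger counts.

*Part 2.* Constant tasks need only the output bias. Otherwise, let the changes be $m_0<\dots<m_{r-1}$, and put
$$z_i=(m_i+\tfrac12)/n,\qquad s_0=2,\qquad s_i=(-1)^i\quad(i\ge1).$$
The lines $s_{i-1}(p-z_{i-1})$ and $s_i(p-z_i)$ meet at some $c_i\in(z_{i-1},z_i)$. The function
$$\psi(p)=2(p-z_0)+\sum_{i=1}^{r-1}(s_i-s_{i-1})\operatorname{ReLU}(p-c_i)$$
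follows these lines in turn. It changes sign exactly at the $z_i$, and $|\psi(m/n)|\ge1/(2n)$ for every integer $m$.

If $r\le h$, writing $p=\operatorname{ReLU}(p)$ represents $\psi$ on $[0,1]$ with $r$ units. If $r=h+1\ge4$, we use $s_3-s_2=-2$ and
$$2p-2\operatorname{ReLU}(p-c_3)=2c_3-2\operatorname{ReLU}(c_3-p)$$
to represent it with $h$ units.

Let $\kappa=\min\{B,1\}/3$. Uniform attention can produce $A=(\kappa|w|/n,0)$. The classifier can then produce $Y=\pm\kappa^3\psi(|w|/n)$ with all weights in the cube. Lemma 7 completes the proof. ∎

## B Proof of the Rounding Theorem

Throughout this appendix, $K$ is large in terms of $\tau$, and $M=K^a$.

### B.1 Near-orthogonality

The following is an elementary inequality of Ingham type.

**Lemma 8.** *Let $\lambda_1,\dots,\lambda_J\in\mathbb R$ and $0<\delta\le1$ satisfy $\|\lambda_r-\lambda_s\|\ge\delta$ for $r\ne s$. Let $p_1,\dots,p_J$ be complex polynomials of degree less than $N$. If $I$ is a set of at least $320JN^3/\delta$ consecutive integers, then*
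$$\sum_{j\in I}\Big|\sum_rp_r(j)e(\lambda_rj)\Big|^2\ge\frac12\sum_r\sum_{j\in I}|p_r(j)|^2.$$

*Proof.* Let $S_r$ be the maximum of $|p_r|$ on the convex hull of $I$, and let $E_r^2=\sum_{j\in I}|p_r(j)|^2$. Markov's inequality for polynomials gives $|p_r'|\le2N^2S_r/(|I|-1)$. So $|p_r|\ge S_r/2$ on a subinterval of length $(|I|-1)/(4N^2)$, which contains at least $|I|/(8N^2)$ integers. Thus $S_r^2\le32N^2E_r^2/|I|$.

The real and imaginary parts of $p_r\overline{p_s}$ each have at most $2N$ monotone pieces. Hence this product has total variation at most $8NS_rS_s$. For $r\ne s$, partial sums of $e((\lambda_r-\lambda_s)j)$ have modulus at most $1/(2\delta)$. Summation by parts gives
$$\Big|\sum_{j\in I}p_r(j)\overline{p_s(j)}\,e\big((\lambda_r-\lambda_s)j\big)\Big|\le\frac{5NS_rS_s}{\delta}\le\frac{160N^3E_rE_s}{\delta|I|}\le\frac{E_rE_s}{2J}.$$
By Cauchy–Schwarz, the cross terms total at most $\frac12\sum_rE_r^2$. ∎

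### B.2 Trigonometric sums near the integers

We use the following consequence of Blanksby and Montgomery (1971). There is an absolute $c_*>0$ such that every nonzero algebraic integer of degree $r$, other than a root of unity, has a conjugate of modulus at least $\exp(c_*r^{-3})$.

**Lemma 9.** *Let $\Lambda$ be $(K,\tau)$-separated, and let $g(j)=\sum_{\lambda\in\Lambda}c_\lambda e(\lambda j)$ be real-valued with $\sum_\lambda|c_\lambda|\le e^{5K}$. If $\|g(j)\|\le1/M$ at $M$ consecutive integers $j$, then the integer nearest to $g(j)$ is the same at all of them.*

*Proof.* Translation changes only the phases of the $c_\lambda$, so take the window to be $0\le j<M$. Let $m_j$ be the nearest integers. Then $|m_j|\le e^{6K}$. Put $N=K^3$, and let $S$ be the shift $(Sm)_j=m_{j+1}$.

*Step 1: a recurrence.* Consider the $2^N$ polynomials of degree less than $N$ with coefficients in $\{0,1\}$. Their values at the points $e(\lambda)$ have at most $2K$ real coordinates, each in $[-N,N]$. This box can be covered by $e^{O(K^2)}<2^N$ cubes of side $e^{-6K}$.

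Subtract two polynomials whose values share a cube, divide by a power of $X$, and change the sign if necessary. We obtain a monic $P$ of degree less than $N$, with coefficients in $\{0,\pm1\}$, such that $P(0)\ne0$ and $|P(e(\lambda))|\le2e^{-6K}$ on $\Lambda$. For $0\le j<M-\deg P$,
$$|(P(S)m)_j|\le|(P(S)g)(j)|+N/M\le2e^{-K}+N/M<1.$$
The left side is an integer, so it vanishes. Hence $m$ extends to an integer sequence on $j\ge0$ with $P(S)m=0$.

If $m=0$, we are done. Otherwise, let $\Pi$ be the monic polynomial of least degree in $\mathbb Q[X]$ with $\Pi(S)m=0$. It divides $P$. By Gauss's lemma, all its monic factors in $\mathbb Q[X]$ have integer coefficients.

*Step 2: every root of $\Pi$ is a root of unity.* Write $\Pi=FG$, with $F$ monic and irreducible of degree $r$. The integer sequence $u=G(S)m$ is nonzero and satisfies $F(S)u=0$. All roots of $P$ have modulus less than $2$, so the absolute values of the coefficients of $G$ sum to at most $3^N$. Thus
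$$|u_j|\le3^Ne^{6K}\le4^N\qquad(0\le j\le M-N).$$

Let $H_s=(u_{s+i+j})_{0\le i,j<r}$. We claim that $H_0$ is invertible. Otherwise, a rational kernel vector gives a nonzero polynomial $R$ of degree less than $r$ such that the first $r$ terms of $R(S)u$ vanish. Since $F(S)$ annihilates this sequence, $R(S)u=0$. But $R$ and $F$ are coprime, which forces $u=0$.

Let $T$ be the companion matrix of $F$, so that $T^s=H_sH_0^{-1}$. Take $s=\lfloor M/2\rfloor$. The entries of $H_0$ and $H_s$ are integers of modulus at most $4^N$, and $|\det H_0|\ge1$. By Cramer's rule, the entries of $T^s$ are at most $r!\,4^{Nr}$ in modulus. Every root $z$ of $F$ therefore satisfies
$$|z|^s\le r\cdot r!\,4^{Nr}\le e^{2N^2}.$$
If these roots were not roots of unity, the Blanksby–Montgomery bound would give $s\le2N^5/c_*=O(K^{15})$. This contradicts $a\ge27$.

*Step 3: $g$ is almost constant.* By Step 2,
$$m_j=\sum_\rho p_\rho(j)e(\rho j),$$
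where the $p_\rho$ are polynomials of degree less than $N$, and $\rho$ ranges over at most $N$ rationals in $[0,1)$. We include $\rho=0$, with $p_0=0$ if necessary. Each reduced denominator $q$ has Euler totient less than $N$, so $q\le2N^2$.

For $\lambda\in\Lambda\setminus\{0\}$, we have $\|\lambda-\rho\|\ge\|q\lambda\|/q\ge(qK)^{-\tau}/q$. Distinct values of $\rho$ are at least $(2N^2)^{-2}$ apart modulo one. So the $\rho$'s and the nonzero $\lambda$'s together form at most $2N$ frequencies, separated modulo one by $\delta=(2K^7)^{-\tau-1}$.

Lemma 8 then needs a window of length $O_\tau(K^{7\tau+19})$, which is less than $M$. Apply it to $m_j-g(j)$, with the polynomial $p_0-c_0$ at frequency zero:
$$\frac M2\sum_{\lambda\ne0}|c_\lambda|^2\le\sum_{j=0}^{M-1}|m_j-g(j)|^2\le\frac1M.$$
It follows that $|m_j-c_0|\le(1+\sqrt{2K})/M<1/2$ throughout the window. Hence these integers coincide. ∎

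### B.3 Fourier inversion

*Proof of Theorem 4.* Write $\Lambda=\{0,\pm\lambda_1,\dots,\pm\lambda_r\}$, so that $2r+1\le K$. Put
$$v_j=(1,\cos2\pi\lambda_1j,\sin2\pi\lambda_1j,\dots,\cos2\pi\lambda_rj,\sin2\pi\lambda_rj).$$
Let $W_j$ be independent Bernoulli variables with means $t_j$, and define
$$X=(X_0,X')=\sum_j(W_j-t_j)v_j\in\mathbb Z\times\mathbb R^{2r}.$$
It suffices to find an outcome with $X_0=0$ and $|X'|_2\le e^{-K}$.

For $\xi=(\xi_0,\xi')$, let $\varphi(\xi)=\mathbb E\,e(\xi\cdot X)$ and $g_\xi(j)=\xi\cdot v_j$. The coefficients of $g_\xi$, in the notation of Lemma 9, satisfy $c_0=\xi_0$ and $\sum_{\lambda\ne0}|c_\lambda|^2=|\xi'|_2^2/2$. With $R=e^{2K}$, Fourier inversion gives
$$R^{2r}\,\mathbb E\Big[\mathbf 1\{X_0=0\}e^{-\pi R^2|X'|_2^2}\Big]=\int_{-1/2}^{1/2}\int_{\mathbb R^{2r}}\varphi(\xi)\,e^{-\pi|\xi'|_2^2/R^2}\,d\xi'\,d\xi_0.\tag{2}$$
We divide the domain into three regions, recalling that $n\ge M^4\ge K^{108}$.

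*Region 1: $|\xi|_2\le n^{-2/5}$.* Here $|g_\xi(j)|\le\sqrt K\,n^{-2/5}$. Expanding the logarithm of each factor of $\varphi$ gives
$$\varphi(\xi)=\exp\Big(-2\pi^2\sum_jt_j(1-t_j)g_\xi(j)^2+O(K^{3/2}n^{-1/5})\Big).$$
The error tends to zero, so $\operatorname{Re}\varphi>0$ throughout the region.

The region contains the cube $|\xi|_\infty\le1/n$. On that cube, $\sum_jg_\xi(j)^2\le K^2/n$, so the integrand has real part at least $1/2$. The real part of the contribution is therefore at least
$$\tfrac12(2/n)^{2r+1}\ge n^{-K}\ge e^{-K^2}.$$

*Region 2: $|\xi|_2>n^{-2/5}$ and $|\xi'|_2\le R^2$.* Here $\sum_\lambda|c_\lambda|\le\frac12+\sqrt K\,R^2\le e^{5K}$. Choose at least $n/(2M)$ disjoint windows of length $M$ in $\{1,\dots,n\}$. We claim that each window $I$ satisfies
$$\sum_{j\in I}\|g_\xi(j)\|^2\ge Mn^{-4/5}/4.$$
If some $\|g_\xi(j)\|$ exceeds $1/M$, this follows from $M\le n^{1/4}$. Otherwise, Lemma 9 gives a common nearest integer $m$. By Lemma 8 with $N=1$, the sum is then at least
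$$\frac M2\Big((\xi_0-m)^2+\frac{|\xi'|_2^2}2\Big)\ge\frac{M|\xi|_2^2}4,$$
because $|\xi_0|\le1/2$ implies $|\xi_0-m|\ge|\xi_0|$. This proves the claim. Adding over the windows gives $\sum_j\|g_\xi(j)\|^2\ge n^{1/5}/8$.

For real $x$,
$$|\mathbb E\,e(W_jx)|^2=1-4t_j(1-t_j)\sin^2\pi x\le\exp(-8\|x\|^2/K).$$
Thus $|\varphi(\xi)|\le\exp(-n^{1/5}/(2K))\le e^{-K^3}$. The Gaussian weight has total integral $R^{2r}\le e^{2K^2}$, so this region contributes at most $e^{2K^2-K^3}$ in modulus.

*Region 3: $|\xi'|_2>R^2$.* Since $|\varphi|\le1$, the contribution is at most $e^{-\pi R^2/2}(\sqrt2R)^{2r}\le e^{-K^3}$ in modulus.

Therefore (2) is at least $e^{-K^2}/2$. Some outcome must have $X_0=0$ and $e^{-\pi R^2|X'|_2^2}\ge e^{-3K^2}/2$. For that outcome, $|X'|_2\le2Ke^{-2K}\le e^{-K}$. ∎

## C Proofs for the Modified Models

Let $\kappa=\min\{B,1\}/3$.

### C.1 Periodic frequencies

*Proof of Theorem 5, part 1.* We allow a general threshold $T$ with $|T|\le n$. Put $b=(T+\sum_j\cos j\omega)/n$, so that $|b|\le2$.

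Choose the score of token $j$ to be $w_j\log2/\log n$, which is possible within the cube for large $n$. Its exponentiated score is $2^{w_j}=1+w_j$. Let its first value coordinate be $\kappa(\cos j\omega-2^{-w_j}b)$, which is affine in $x_j$. The first coordinate of the attention output is then
$$A_1=\kappa\,\frac{\sum_jw_j\cos j\omega-T}{n+|w|}.$$
Since $|A_1|<1$, one hidden unit produces $Y=\kappa\operatorname{ReLU}(\kappa A_1+\kappa)-\kappa^2=\kappa^2A_1$. The margin is at least
$$\frac{\kappa^3}{2n}\min_w\Big|\sum_jw_j\cos j\omega-T\Big|.\tag{3}$$

Take $T=1/4$ and $z=e^{i\omega}$. Consider
$$x=4\Big(\sum_jw_j\cos j\omega-T\Big)=2\sum_jw_j(z^j+z^{-j})-1.$$
If $\omega/2\pi$ is rational, then $x$ is an algebraic integer in a fixed cyclotomic field. It is nonzero because $1/2$ is not an algebraic integer. Its conjugates have modulus at most $4n+1$, and its norm is a nonzero integer, so $|x|\ge n^{-C}$. Lemma 7 gives polynomial NESV.

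If $\omega=1$, then $x\ne0$ because $e^i$ is transcendental, by Lindemann's theorem. So the NESV is positive.

It remains to check order sensitivity at $\omega=1$. The string $1^m0^{n-m}$, with $m=\lfloor n/2\rfloor$, has $\sum_jw_j\cos j=O(1)$. By equidistribution, each half contains $\Omega(n)$ positions with $\cos j>1/2$ and $\Omega(n)$ positions with $\cos j<-1/2$. A bounded number of swaps can therefore make the sum greater than $1$, or make it negative. Both resulting strings are quasirandom by Appendix A.1, so Theorem 1 applies. ∎

Two other thresholds at $\omega=1$ justify the claims in Section 6.

First, let $T$ be the midpoint of a largest gap that the $2^n$ sums leave in $[0,1]$. The task is order-sensitive by the same swaps. The margin (3) is $\Omega(2^{-n}/n)$, so the NESV is at least $e^{-Cn}$.

Second, let $T=\sum_j\max\{\cos j,0\}-\frac12\min_j|\cos j|$. Only the string $w_j=\mathbf 1\{\cos j>0\}$ is accepted. Since $|\cos j|\ge|\sin2j|/2\ge\|4j/2\pi\|\ge n^{-C}$, the NESV is polynomial.

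### C.2 A ReLU layer before attention

*Proof of Theorem 5, part 2.* For real-analytic $\phi$ the model is smooth, so Theorem 1 gives the upper bound.

For ReLU, put
$$\delta=\min\Big\{1,\ \min_{1\le i<n}(1-\cos i)\Big\}.$$
The frequency $1$ is Diophantine, so $\delta\ge n^{-C}$. The expression $\cos(j-1)+w_j-2+\delta$ is affine in $x_j$. It equals $\delta$ when $j=1$ and $w_1=1$, and it is nonpositive otherwise.

Use $\kappa$ times this expression as a preactivation, and use $\kappa$ times the resulting unit as the first value coordinate. Uniform attention gives $A_1=\kappa^2\delta w_1/n$. A classifier that thresholds $A_1$ at $\kappa^2\delta/(2n)$ solves FIRST with margin $\Omega(\delta/n)$. Lemma 7 gives polynomial NESV. ∎
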